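# Rank Collapse in Transformers at Any Temperature: Optimal Residual Scaling and the Role of Token Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Noci et al. (2022) showed that scaling the residual branches of a depth-$L$ Transformer by $\alpha=O(1/\sqrt L)$ prevents rank collapse under uniform attention. They also proposed an inverse temperature in the softmax. We determine, at infinite width, how much of the residual scaling the temperature can replace. First, we show that for $\alpha\to0$, any $n$ nonnegatively correlated tokens collapse once $L\alpha^2\ge n^{1+\varepsilon}$, whatever the temperatures. Second, hard attention keeps orthogonal tokens nearly uncorrelated while $L\alpha^2\le n^{1-\varepsilon}$. The scaling $1/\sqrt L$ can thus be relaxed to $\sqrt{n/L}$ and no further, up to a factor $n^{o(1)}$. Finally, large residual branches fail earlier, because tokens fuse in pairs. With hard attention and $\alpha=1$, collapse occurs at depth $n^{E-1+o(1)}$, where $E=1.6066\ldots$ is the Erdős–Borwein constant.

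## 1 Introduction

Stacks of self-attention layers tend to map all tokens of a sequence to one vector, a phenomenon known as *rank collapse* (Dong et al., 2021). Noci et al. (2022) proved that collapse makes the query and key gradients vanish, that residual branches of constant strength do not prevent it, and that a $1/\sqrt L$ scaling does. Their analysis assumes uniform attention. Yet the architecture they recommend has a second ingredient, an inverse temperature $\tau$, which moves attention away from uniform.

In this paper, we ask how far their forward-pass result improves when both ingredients are used. Sharp attention lets different tokens read different keys, so it should delay collapse. The difficulty is that the keys are selected according to the current geometry of the tokens, and this feedback must be controlled over polynomially many layers.

Firstly, we prove a limit that holds for every temperature schedule, and we show that hard attention attains it when the residual branches are small.

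Secondly, we find the exact depth exponent of hard attention when the branches are large. It is set by rare pairs of tokens that select the same key in many consecutive layers and then never separate. The table lists the depth at which $n$ orthogonal tokens collapse.

| Attention | $\alpha\to0$ | $\alpha=1$ |
|---|---|---|
| Uniform (Noci et al., 2022) | $\alpha^{-2}\log n$ | $\log_2n$ |
| Hard | $\alpha^{-2}n^{1+o(1)}$ | $n^{0.6066\ldots+o(1)}$ |
| Any temperature schedule | at most $\alpha^{-2}n^{1+o(1)}$ | at most $n^{O(1)}$ |

## 2 Background

**Transformers.** We use the single-head block of Noci et al. (2022), with their linear feed-forward layer. For $X^\ell\in\mathbb R^{n\times d}$,
$$A^\ell=\operatorname{softmax}\Big(\tfrac{\tau_\ell}{\sqrt d}X^\ell W^Q(X^\ell W^K)^\top\Big),$$
$$Z^\ell=X^\ell+\alpha A^\ell X^\ell W^V,\qquad X^{\ell+1}=Z^\ell+\alpha_2Z^\ell W^{F_1}W^{F_2}.$$
All weights are independent $\mathcal N(0,1/d)$ variables, drawn afresh in each layer. Tokens are rescaled to norm $\sqrt d$ after each residual sum (POST-LN). We write
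$$p=\frac{\alpha^2}{1+\alpha^2},\qquad q=1-p.$$

**The Infinite-Width Limit.** As $d\to\infty$, the matrices $K^\ell=X^\ell X^{\ell\top}/d$ converge in law to a Markov chain (Sakai et al., 2025; Zhu and Li, 2027). Given $K=K^\ell$, the central limit theorem gives $A=\operatorname{softmax}(\tau_\ell M)$, where $M$ is centered Gaussian with
$$\operatorname{Cov}(M_{ia},M_{jb})=K_{ij}K_{ab}.$$
By the law of large numbers, $K^{\ell+1}$ is $K+\alpha^2AKA^\top$ normalized to unit diagonal. The feed-forward layer contributes a factor $1+\alpha_2^2$, which cancels. All our results concern this chain. The diagonal before normalization is at most $1+\alpha^2$, so if $K$ has nonnegative entries, then entrywise
$$K^{\ell+1}\ge qK+pAKA^\top.\tag{1}$$

**Hard Attention.** In the limit $\tau=\infty$, token $i$ selects the key $J_i=\arg\max_aM_{ia}$, and
$$K^{\ell+1}_{ij}=qK_{ij}+pK_{J_iJ_j}.\tag{2}$$
If $K^0=I_n$, then $K^\ell\succeq q^\ell I_n$, so ties have probability zero. All tokens keep equal norms, so (2) also describes the network without normalization. For each $n$ and $L$, its law is approximated arbitrarily well by networks with finite $\tau$ and $d$.

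**Rank Collapse under Uniform Attention.** We track the average correlation
$$\rho^\ell=\frac1{n(n-1)}\sum_{i\ne j}K^\ell_{ij},$$
whose expectation is the measure of Noci et al. (2022). For uniform attention and $K^0=I_n$, their Lemmas 3.2 and 3.3 give
$$\rho^L=\frac{(1+\alpha^2)^L-1}{(1+\alpha^2)^L-1+n}.$$
Collapse then occurs at depth $\log n/\log(1+\alpha^2)$.

## 3 Theoretical Results

### 3.1 No Temperature Prevents Rank Collapse

> **Theorem 3.1 (Collapse at every temperature).** For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all $n\ge C_\varepsilon$ and $\alpha>0$. Let $K^0$ have nonnegative entries, and let $\tau_\ell\in[0,\infty]$ depend arbitrarily on $K^0,\dots,K^\ell$. Then $\min_{ij}K^\ell_{ij}$ is nondecreasing, and the first layer $T$ at which it reaches $1-1/n$ satisfies
> $$\mathbb E\,T\le\alpha^{-2}\,n^{1+\varepsilon+C_\varepsilon\alpha^2}.$$

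Some hypothesis on the input is needed, since the pair $(x,-x)$ stays antipodal.

The proof, in Appendix A.2, tracks the smallest average correlation within a list of $m$ tokens. For $m=2n$ this is at least of order $1/n$, because the list contains repeats. Random attention transfers such a bound to shorter lists, at the cost of a constant factor. Repeating the step until $m=2$ raises the smallest entry of $K$.

### 3.2 The Optimal Scaling of the Residual Branches

From here on $n\to\infty$, the depth $L$ depends on $n$, and limits of $\rho^L$ are in probability.

> **Theorem 3.2 (The $\sqrt{n/L}$ scaling).** Fix $\varepsilon>0$ and let $\alpha=\alpha(n)\to0$.
>
> (a) If $L\alpha^2\ge n^{1+\varepsilon}$, then $\rho^L\to1$ for every input and schedule allowed in Theorem 3.1.
>
> (b) If $L\alpha^2\le n^{1-\varepsilon}$, then $\rho^L\to0$ for hard attention with $K^0=I_n$.

Part (a) follows from Theorem 3.1 and Markov's inequality. For part (b), we show that each token stays noticeably correlated with only $n^{o(1)}$ others. Every key then wins with probability at most $(1+o(1))/n$, which in turn keeps the large correlations sparse. Appendices A.3 and A.4 close this loop, and Appendix A.5 deduces the result.

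### 3.3 How Deep Can an Unscaled Transformer Be?

Theorem 3.2 suggests that hard attention with constant $\alpha$ should survive for about $n$ layers. At the standard value $\alpha=1$, this is false. Define
$$\gamma=\gamma(\alpha)=\sum_{k\ge1}\frac1{2(1+\alpha^2)^k-1}.$$
This function is decreasing and equals $1$ at $\alpha\approx0.79$. Moreover, $\gamma(1)=E-1$, where $E=\sum_{k\ge1}(2^k-1)^{-1}$.

> **Theorem 3.3 (Collapse by fusion).** Fix $\alpha,\varepsilon>0$, and consider hard attention with $K^0=I_n$.
>
> (a) If $L\le n^{\min(1,\gamma)-\varepsilon}$, then $\rho^L\to0$.
>
> (b) If $\gamma<1$ and $L\ge n^{\gamma+\varepsilon}$, then $\rho^L\to1$.

The exponent has a simple explanation. Put
$$D_{ij}=1-K_{ij},\qquad\psi(D)=\frac D{2-D}.$$
Among $N$ nearly independent keys, tokens $i$ and $j$ select the same one with probability about $N^{-\psi(D_{ij})}$. By (2), this multiplies $D_{ij}$ by $q$, which makes the next agreement more likely. An orthogonal pair therefore agrees forever with probability about
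$$\prod_{k\ge0}N^{-\psi(q^k)}=N^{-1-\gamma}.$$
For $\alpha=1$, the factors are $N^{-1},N^{-1/3},N^{-1/7},\dots$. Each layer thus fuses about $N^{1-\gamma}$ pairs, and the number of distinct tokens halves in about $N^\gamma$ layers. When $\gamma<1$, this happens before the unfused tokens acquire an appreciable average correlation. Appendices A.5 and A.6 prove this picture, following $N$ from $n$ down to a small power of $n$.

## 4 Related Work

The closest work is that of Koubbi et al. (2026). In a diffusion limit with vanishing residual steps, they derive an ordinary differential equation for equicorrelated tokens. They remark that its drift should be of order $1/n$ for sharp attention, which anticipates the scale in Theorem 3.2. Their error bound grows exponentially with the time horizon and deteriorates as attention sharpens. Theorem 3.1 is uniform in the temperature and needs neither a diffusion limit nor symmetric inputs. Theorem 3.3 shows that the $1/n$ drift predicts the wrong depth for large branches.

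Giorlandino and Goldt (2026) analyze nonuniform attention through the random energy model, taking $n\to\infty$ at fixed depth. Fusion is invisible in that limit. Fedorov et al. (2026) classify the long-time behavior of two tokens with random values and identity query–key weights. Gao et al. (2026) study identity weights, for which sharp attention supports very long-lived clusters. Shaped attention (Noci et al., 2023) avoids collapse by adding an identity term to the attention matrix, and lies outside our model.

The collision exponent $\psi$ for independent keys is known from cross-polytope hashing (Andoni et al., 2015). We need it for the dependent keys that the network itself produces. Lemma A.1 is in the spirit of Turán's theorem and of Janson's (1990) lower-tail inequality.

## 5 Conclusions and Future Work

Temperature can relax the $1/\sqrt L$ residual scaling by a factor $n^{1/2+o(1)}$, and by no more. For unscaled branches, hard attention raises the collapse depth from $\log_2n$ to $n^{E-1+o(1)}$.

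These results concern the forward pass of a single head, with the width taken to infinity first. Hard attention has zero query and key gradients almost everywhere, so we do not propose it as an initialization. Two questions remain open for fixed $\alpha$. We have not shown that hard attention is the best schedule. When $\gamma\ge1$, we also do not determine its exact exponent: it is at least $1$, and it tends to $1$ as $\alpha\to0$.

## References

- A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, L. Schmidt. Practical and optimal LSH for angular distance. NeurIPS, 2015.
- W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015. arXiv:1306.2410.
- Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML, 2021.
- L. Fedorov, M. E. Sander, R. Elie, P. Marion, M. Laurière. Clustering in deep stochastic Transformers. arXiv:2601.21942, 2026.
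- Q. Gao, Z. Yang, X. Chen. Clustered attractor manifolds and dynamical condensation in self-attention. arXiv:2608.08922, 2026.
- A. Giorlandino, S. Goldt. Two failure modes of deep transformers and how to avoid them. ICLR, 2026. arXiv:2505.24333.
- S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1990.
- H. Koubbi, B. Geshkovski, P. Rigollet. Homogenized Transformers. arXiv:2604.01978, 2026.
- M. R. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
- L. Noci, S. Anagnostidis, L. Biggio, A. Orvieto, S. P. Singh, A. Lucchi. Signal propagation in Transformers: theoretical perspectives and the role of rank collapse. arXiv:2206.03126, 2022.
- L. Noci, C. Li, M. B. Li, B. He, T. Hofmann, C. Maddison, D. M. Roy. The shaped Transformer. arXiv:2306.17759, 2023.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.
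- M. Sakai, R. Karakida, M. Imaizumi. Infinite-width limit of a single attention layer: analysis via tensor programs. 2025.
- T. Zhu, J. Li. Infinite-width limit of Transformers via tensor programs. arXiv:2612.43392, 2027.

# Appendix

## A Proof of Theorems

A prime on a layer-dependent quantity denotes its value in the next layer. One-layer probabilities and expectations are conditional on the past. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### A.1 Preliminaries

We use three published facts. Let $Q$ be a $k\times k$ correlation matrix with nonnegative entries.

**(G1)** Let $G_1,\dots,G_k$ be centered, jointly Gaussian vectors with $\operatorname{Cov}(G_s,G_t)=Q_{st}\Sigma$. If $r_s\ge\sum_tQ_{st}$ and each $f_s$ takes values in $[0,1]$, then
$$\mathbb E\prod_sf_s(G_s)\le\prod_s\big(\mathbb Ef_s(G_s)\big)^{1/r_s}.$$
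This follows from Theorem 1(i) of Chen et al. (2015) and $f_s^{r_s}\le f_s$. Their hypothesis $Q\otimes\Sigma\preceq\operatorname{diag}(r)\otimes\Sigma$ holds by diagonal dominance.

**(G2)** If $g\sim\mathcal N(0,Q)$ and $Q_{ab}\le1-\delta$ for $a\ne b$, then (Leadbetter et al., 1983, Section 4.2)
$$\Big|\mathbb P(\max_ag_a\le t)-\Phi(t)^k\Big|\le C_\delta\sum_{a<b}Q_{ab}\,e^{-t^2/(1+Q_{ab})}.$$

**(G3)** For a Gaussian vector $g$, the function $t\mapsto\mathbb P(\max_ag_a\le t)$ is log-concave (Prékopa, 1973).

We also use Chernoff's bound: a sum of independent variables in $[0,a]$, with total mean at least $S$, is below $S/2$ with probability at most $e^{-S/(8a)}$.

### A.2 Proof of Theorem 3.1

Let $U$ be a symmetric $N\times N$ matrix with nonnegative entries. For a list $I\in[N]^m$, with repeats allowed, put
$$\bar U(I)=\frac1{m(m-1)}\sum_{s\ne t}U_{i_si_t},\qquad u_m=\min_{I\in[N]^m}\bar U(I).$$

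> **Lemma A.1.** There is an absolute constant $c_0\in(0,1)$ with the following property. If $u_m\ge v>0$, $2\le k\le m$, and $J_1,\dots,J_k$ are i.i.d. with any law $\pi$, then
> $$\mathbb P\Big(\sum_{s\ne t}U_{J_sJ_t}\le c_0k^2v\Big)\le2e^{-c_0k^2/m}.$$

*Proof.* Let $W=\min(U,mv)$ entrywise. We first claim that $\lambda^\top W\lambda\ge v/8$ for every probability vector $\lambda$. Otherwise, some sample of $2m$ points from $\lambda$ has $\sum_{s<t}W_{i_si_t}<m^2v/4$. Fewer than $m/4$ of its pairs have $U\ne W$. Delete one point from each such pair and keep $m$ of the rest. This list has $\bar U<v$, a contradiction.

Let $k'=\lfloor k/2\rfloor$, and define
$$h_t(a)=\min\Big(2mv,\sum_{s\le t}W_{J_sa}\Big),\qquad H_t=\sum_a\pi_ah_t(a).$$
Suppose $H_t<mv/2$. Then $F=\{a:h_t(a)\le mv\}$ has $\pi(F)\ge1/2$, and
$$H_{t+1}-H_t\ge\sum_{b\in F}\pi_bW_{J_{t+1}b}.$$
Let $F_0$ be the set of $a\in F$ with $\sum_{b\in F}\pi_bW_{ab}<v/32$. The claim, applied to $\pi$ conditioned on $F_0$, gives $\pi(F_0)^2v/8\le\pi(F_0)v/32$. Hence $\pi(F_0)\le1/4$, and $H_t$ increases by at least $v/32$ with conditional probability at least $1/4$.

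By comparison with a binomial variable, $H_{k'}\ge k'v/256$ except with probability $e^{-k'/32}$. Given this, the next $k'$ values $h_{k'}(J_t)$ are i.i.d. in $[0,2mv]$ with mean $H_{k'}$. They sum to at least $k'^2v/512$, except with probability $e^{-k'^2/(4096m)}$. Their sum is at most $\sum_{s\ne t}U_{J_sJ_t}$, and $k'\ge k/3$. ∎

By (1), Theorem 3.1 is the case $B=K$ of the next statement. The general case is needed in Appendix A.6.

> **Proposition A.2.** Let $K^\ell$ be correlation matrices and $B^\ell$ symmetric matrices, both adapted and of size $N$, with $0\le B^\ell\le K^\ell\le B^\ell+N^{-6}$ entrywise. Suppose that
> $$B^{\ell+1}\ge qB^\ell+pAB^\ell A^\top,$$
> where row $i$ of $A$ is a probability vector $f(G_i)$. Given the past, the $G_i$ are centered and jointly Gaussian with $\operatorname{Cov}(G_i,G_j)=K^\ell_{ij}\Sigma$. Both $f$ and $\Sigma$ may depend on the past.
>
> Then $\min B^\ell$ is nondecreasing. For $N\ge C_\varepsilon$, it reaches $1-1/N$ in expected time at most $\alpha^{-2}N^{1+\varepsilon+C_\varepsilon\alpha^2}$.

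*Proof.* Monotonicity holds because $A$ is row-stochastic. We proceed in rounds. A round starts with $\theta=\min B<1-1/N$. Keeping $\theta$ fixed during the round, put $U^\ell=(B^\ell-\theta)/(1-\theta)$ entrywise.

For $I\in[N]^k$, draw $J_s\sim f(G_{i_s})$ independently given $G$, and set $Z(I)=\mathbb E[\bar U(J)\mid G]$. Then
$$\bar U'(I)\ge q\bar U(I)+pZ(I),\qquad Z(I)\ge u_k.\tag{3}$$
In particular, every $u_k$ is nondecreasing in time.

A list of length $2N$ contains at least $2N$ ordered pairs of equal indices, and $U_{ii}\ge1-N^{-5}$. Hence $u_{2N}\ge v_0:=1/(N\log^2N)$.

**Step 1: one layer.** Fix a large integer $b$, and then a large $m_0=m_0(b)$. Suppose $u_m\ge v$, where $2<m\le2N$ and $v\le v_0$. With $c_1=c_0/16$, define
$$(k,w)=\begin{cases}(\lceil m/b\rceil,\ c_1v)&\text{if }m\ge m_0,\\ (2,\ v/(4m_0^2))&\text{if }m<m_0.\end{cases}$$
We claim that for some $\Gamma=\Gamma(b)\ge1$, every $I\in[N]^k$ with $\bar U(I)\le2w$ satisfies
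$$\mathbb P\big(Z(I)\le2w\big)\le e^{-k/\Gamma}.\tag{4}$$

Let $m\ge m_0$. The matrix $Q_{st}=(K_{i_si_t}-\theta)/(1-\theta)$ has nonnegative entries, and its average off-diagonal row sum is at most $k(v+N^{-5})\le2kv_0$. Keep $\lceil k/2\rceil$ positions whose off-diagonal row sums are at most $\omega=4kv_0<1$. On these positions, $Q$ is positive definite by diagonal dominance. We may therefore write
$$G_{i_s}=\sqrt\theta\,g+\sqrt{1-\theta}\,\tilde G_s,$$
with $g\sim\mathcal N(0,\Sigma)$ independent of $\tilde G$, and $\operatorname{Cov}(\tilde G_s,\tilde G_t)=Q_{st}\Sigma$.

Given $g$, the kept $J_s$ have a common marginal law $\pi$. Let $\tilde\pi$ be the probability vector proportional to $\pi^{1/(1+\omega)}$. Its normalizing constant is at most $N^\omega$. By (G1), the conditional joint law of the kept $J_s$ is at most $N^{\omega k}$ times the i.i.d. law with marginal $\tilde\pi$. Also, $N^{\omega k}\le\exp(8k^2/(m\log N))$. For large $N$, Lemma A.1 now gives
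$$\mathbb P\big(\bar U(J)\le4w\big)\le2e^{-c_0k^2/(5m)}.$$
If $Z(I)\le2w$, then $\bar U(J)\le4w$ has probability at least $1/2$ given $G$. So the left side of (4) is at most $4e^{-c_0k/(5b)}$. This is at most $e^{-c_0k/(10b)}$ when $m_0$ is large.

Now let $m<m_0$. Every list of length $m$ contains a pair with $U\ge v$, so two i.i.d. samples form such a pair with probability at least $m_0^{-2}$. Since $K_{i_1i_2}\ge0$, the vectors $G_{i_1}$ and $G_{i_2}$ are i.i.d. given a common Gaussian component. Hence $\mathbb P(U_{J_1J_2}\ge v)\ge m_0^{-2}$. The same probability given $G$ therefore exceeds $m_0^{-2}/2$ with probability at least $m_0^{-2}/2$, and then $Z(I)>2w$. This proves (4).

**Step 2: all lists at once.** Take a window of $T_0=\lceil2\Gamma\log N\rceil$ layers that starts with $u_k=u<w$. By (4), with probability at least $1-N^kN^{-2k}\ge1/2$, every list has $\bar U(I)>2w$ or $Z(I)>2w$ at some layer of the window. On this event, (3) shows that the window ends with
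$$u_k\ge u+pq^{T_0}(2w-u)\ge u+pq^{T_0}w.$$
Thus $u_k$ reaches $w$ in expected time at most
$$\frac{4T_0}{pq^{T_0}}=4T_0\alpha^{-2}(1+\alpha^2)^{T_0+1}\le4T_0\alpha^{-2}N^{3\Gamma\alpha^2}.$$

**Step 3: iteration.** Start from $(m,v)=(2N,v_0)$ and repeatedly replace $(m,v)$ by $(k,w)$. The case $m\ge m_0$ occurs at most $\log(2N)/\log(b/2)$ times. For $b=b(\varepsilon)$ large, the round therefore ends with
$$\min U=u_2\ge\frac{v_0}{4m_0^2}\,c_1^{\log(2N)/\log(b/2)}\ge N^{-1-\varepsilon/2}.$$
Each round takes expected time $O_\varepsilon(\alpha^{-2}N^{3\Gamma\alpha^2}\log^2N)$ and multiplies $1-\min B$ by at most $1-N^{-1-\varepsilon/2}$. At most $\lceil N^{1+\varepsilon/2}\log N\rceil$ rounds are needed. ∎

### A.3 Hard Attention: Estimates for One Layer

From now on we study (2) with $K^0=I_n$. Either $\alpha$ is fixed and we put $\delta=pq/2$, or $\alpha\to0$ and we put $\delta=1/2$. Fix constants
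$$0<\nu\le\tfrac12,\qquad\mu=\frac{\nu\delta}{40},\qquad0<\eta\le\frac\mu{10},\qquad s=1+\eta,$$
and let $\zeta=\log^{-3}n$. Other constants may depend on these, and on $\alpha$ when it is fixed. All $o(1)$ terms are uniform over the good layers defined below.

**Active tokens.** Initially all tokens are active. After each layer, as long as two active tokens have $D_{ij}\le n^{-20}$, deactivate one of them and call the other its *parent*. Following parents leads from any token $a$ to an active token $\hat a$. Let $R$ be the active set and $N=N_\ell$ its size.

Active tokens $i,j$ are *neighbors* if $K_{ij}>\zeta$, which includes $i=j$. They are *twins* if $i\ne j$ and $D_{ij}<\delta$. Let $R_0$ be the set of active tokens without a twin.

We measure correlations above a slowly rising level $z$:
$$z_0=0,\qquad z'=z+2p\kappa,\qquad\kappa=\frac{n^{3\eta}}N,$$
$$u_{ij}=(K_{ij}-z)_+,\qquad\Delta_i=\sum_{j\in R}u_{ij}^s.$$

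A layer is *regular* if the following three conditions hold.

- **(R1)** Every inactive token has selected the same key as its parent ever since its deactivation.
- **(R2)** $\Delta_i\le n^\eta$ for all $i\in R$.
- **(R3)** At most $Nn^{-\mu}$ active tokens have a twin. If $\alpha\to0$, none has.

A layer is *good* if it is regular, $N\ge n^\nu$, and $z\le\zeta/2$. For the rest of this subsection, the layer is good.

**Immediate consequences.** The number $d_i$ of neighbors of $i$ satisfies
$$d_i\le4\Delta_i\log^6n\le n^{2\eta}.\tag{5}$$
Since $D'\ge qD$, only tokens with a twin can be deactivated in the next layer. Hence
$$N'\ge(1-n^{-\mu})N.\tag{6}$$

View $K$ as the Gram matrix of unit vectors. By (R1), distances to parents never increase, so each token $a$ lies within $2n^{-9}$ of $\hat a$. Thus $|K_{ab}-K_{\hat a\hat b}|\le4n^{-9}$. Except with probability $e^{-n}$, we also have
$$|M_{ia}-M_{i\hat a}|\le n^{-8}\quad\text{for all }i,a.\tag{7}$$
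We write $\hat J_i$ for the active token associated with the key $J_i$.

> **Lemma A.3 (No key is favored).** Let $h=1/\log n$. For all $i,a\in R$,
> $$\mathbb P\Big(M_{ia}\ge\max_{b\in R}M_{ib}-h\Big)\le\frac{1+o(1)}N,$$
> $$\mathbb P\Big(\max_{b\in R}M_{ib}\le(1-\delta/8)\sqrt{2\log N}+h\Big)\le N^{-\delta/2}.$$

*Proof.* Let $g$ be row $i$ of $M$, and let $F(t)=\mathbb P(\max_{R_0}g\le t)$. Define $t_N$ by $N\bar\Phi(t_N)=1$.

For fixed $x$ and $t=t_N+x/t_N$, we have $e^{-t^2}=O(N^{-2}\log N)$. In (G2), non-neighbors contribute $O(\zeta\log N)$, and by (5) neighbors contribute $O(n^{2\eta}N^{-\delta/2}\log N)$. Both terms vanish, so
$$F(t_N+x/t_N)\to\exp(-e^{-x}).$$
The limiting slope of $\log F$ between $x=-2$ and $x=-1$ is $e^2-e>4$. By (G3),
$$F(t_N+x/t_N)\le Ce^{4x}\quad\text{for all }x.\tag{8}$$
Since $t_N^2\sim2\log N$, this bounds the second probability by $N^{-\delta+o(1)}$.

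As $K\ge0$, the probability $\mathbb P(\max_{R_0}g\le t+h\mid g_a=y)$ is nonincreasing in $y$. Its value at $y=t$ is therefore at most $F(t+h)/\Phi(t)$. So the first probability is at most
$$\int\frac{\varphi(t)F(t+h)}{\Phi(t)}\,dt.$$
For $t<0$, we have $\varphi/\Phi\le1+|t|$, and (8) bounds the contribution by $O(N^{-7})$. For $t\ge0$, substitute $t=t_N+x/t_N$. Then $N\varphi(t)\,dt\le(1+o(1))e^{-x}dx$, and $t_Nh\to0$. By (8) and dominated convergence, $N$ times the integral is at most $\int e^{-x}\exp(-e^{-x})\,dx+o(1)=1+o(1)$. ∎

By (7), $\mathbb P(\hat J_i=a)\le(1+o(1))/N$. Since $2/(1+K_{ij})=1+\psi(D_{ij})$, (G1) gives, for any $\mathcal B\subseteq R^2$,
$$\mathbb P\big((\hat J_i,\hat J_j)\in\mathcal B\big)\le2|\mathcal B|\,N^{-1-\psi(D_{ij})}.\tag{9}$$
Say that the pair $i,j$ *hits* if $\hat J_i$ and $\hat J_j$ are neighbors. Then
$$\mathbb P(\text{hit})\le2n^{2\eta}N^{-\psi(D_{ij})},\qquad\text{and }K_{J_iJ_j}\le2\zeta\text{ without a hit}.\tag{10}$$

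If $J_i=a\ne b=J_j$, then $M_{ia}-M_{ib}$ and $M_{ja}-M_{jb}$ have opposite signs. These variables have correlation $K_{ij}$, so opposite signs have probability $\arccos(K_{ij})/\pi$. Hence, in any layer, good or not,
$$\mathbb P(J_i\ne J_j)\le n^2\sqrt{D_{ij}}.\tag{11}$$

For fixed $\alpha$, say that a pair of distinct active tokens *contracts* if $D'_{ij}\le(q+1/n)D_{ij}$. Say that it has an *accident* if $D'_{ij}<\delta$, unless it is a pair of twins that contracts. Only neighbors can have accidents, since $q(1-\zeta)>\delta$. Every accident is a hit, since it forces $D_{J_iJ_j}<1/2$.

> **Lemma A.4.** Let $\alpha$ be fixed, and let $i\ne j$ be active.
>
> (a) The pair contracts with probability at least $N^{-\psi(D_{ij})}/\log^2n$. If $D_{ij}\le\log^{-6}n$, it contracts with probability $1-o(1)$.
>
> (b) The pair has an accident with probability at most $3n^{-\mu}$.

*Proof.* For $D_{ij}\le n^{-6}$, all claims follow from (11). Assume $D_{ij}>n^{-6}$. Then $\hat J_i=\hat J_j$ implies contraction, because it gives $D_{J_iJ_j}\le8n^{-18}$.

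(a) Let $t=\sqrt{2\log N}$ and $a\in R_0$. The half-sum and half-difference of $M_{ia}$ and $M_{ja}$ are independent. Requiring the first to exceed $t+1/t$ and the second to lie in $[-1/t,1/t]$ gives
$$\mathbb P(M_{ia}\ge t,\ M_{ja}\ge t)\ge cN^{-1-\psi(D_{ij})}/\log N.$$

Condition on these two entries, both at least $t$. For $b\in R\setminus\{a\}$, the entry $M_{ib}$ has law $\mathcal N(K_{ab}M_{ia},1-K_{ab}^2)$. It exceeds $M_{ia}-h$ with probability at most
$$\bar\Phi\Big(t\sqrt{\psi(D_{ab})}-h/\sqrt\delta\Big).$$
This is $o(1/N)$ if $b$ is not a neighbor of $a$, and $O(N^{-\delta/2})$ if it is. The same holds in row $j$. By (5), with conditional probability $1-o(1)$, the key $a$ leads all other active keys by $h$ in both rows. Summing these disjoint events over $a\in R_0$ and using (7) gives the first claim.

By Lemma A.3, the expected number of active keys within $h$ of the active maximum of row $i$ is $1+o(1)$. So with probability $1-o(1)$ there is only one. If $D_{ij}\le\log^{-6}n$, a Gaussian union bound gives $\max_a|M_{ia}-M_{ja}|\le h/4$ with probability $1-o(1)$. On these events and (7), $\hat J_i=\hat J_j$.

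(b) For non-twins, use (10) and $N^{-\delta/2}\le n^{-20\mu}$. For twins, an accident requires $\hat J_i$ and $\hat J_j$ to be distinct neighbors. The probability that $\hat J_i$ has a twin is at most $2n^{-\mu}$.

It remains to treat keys $a\ne b$ that are neighbors but not twins. Put $t_1=(1-\delta/8)\sqrt{2\log N}$. The Gaussian tail bound for $M_{ia}+M_{jb}$ gives
$$\mathbb P(M_{ia}\ge t_1,\ M_{jb}\ge t_1)\le e^{-t_1^2/(2-\delta)}\le N^{-1-\delta/8}.$$
There are at most $Nn^{2\eta}$ such pairs, so they contribute at most $n^{2\eta-5\mu}$. By Lemma A.3 and (7), one of $M_{i\hat J_i}$ and $M_{j\hat J_j}$ is below $t_1$ with probability $O(N^{-\delta/2})$. ∎

### A.4 Regularity is Preserved

Let $\sigma$ be the first layer that is not good. Since $z_\ell\ge2p\ell n^{3\eta-1}$, we always have $p\sigma\le n$, and $\sigma\le n$ for fixed $\alpha$. For fixed $\alpha$, also put
$$k_*=\Big\lceil\frac{40\log n}{\log(1/q)}\Big\rceil,\qquad\text{so that }(q+1/n)^{k_*}\le n^{-20}.$$

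> **Proposition A.5.** For large $n$, layer $\sigma$ is regular with probability at least $1-n^{-5}$.

*Proof.* We treat the three conditions separately.

**Condition (R1).** If $\alpha\to0$, no token is deactivated up to layer $\sigma$. For fixed $\alpha$, each agreement with the parent multiplies $D$ by $q$. By (11), the probability that any inactive token ever disagrees with its parent is at most
$$n\cdot n^2\cdot n^{-10}\sum_{t\ge0}q^{t/2}=O(n^{-7}).\tag{12}$$

**Condition (R3) for $\alpha\to0$.** In a good layer, $N=n$ and $D_{ij}\ge1/2$ for $i\ne j$. By (10), a hit has probability at most $n^{-1/4}$. With $\lambda=40\log n$, we have $e^{\lambda p}=n^{o(1)}$, so
$$\mathbb Ee^{\lambda K'_{ij}}\le e^{\lambda qK_{ij}}\Big(e^{2\lambda p\zeta}+n^{-1/4}(e^{\lambda p}-1)\Big)=e^{\lambda qK_{ij}}\big(1+o(\lambda p)\big).$$
The expected increment of $e^{\lambda K_{ij}}$ is thus nonpositive when $K_{ij}\ge1/4$, and at most $\lambda pn^{10}$ otherwise. Hence $\mathbb Ee^{\lambda K^\sigma_{ij}}\le1+\lambda n^{11}$. By Markov's inequality and a union bound, layer $\sigma$ has twins with probability at most $n^{-6}$.

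**Condition (R3) for fixed $\alpha$.** We bound the number of new twin pairs, and then their lifetimes.

A new twin pair comes from two non-twin neighbors that hit. Take $k=\lceil1/\mu\rceil$ pairs of non-twin neighbors, such that no token of one pair is a neighbor of a token of another. Apply (G1) with exponents $2-\delta+2k\zeta$, and sum over the prescribed keys. All $k$ pairs hit with probability at most $(2n^{2\eta-20\mu})^k$. The expected number of such ordered $k$-tuples that all hit is therefore at most $(2Nn^{4\eta-20\mu})^k$.

If at least $Nn^{-2\mu}$ pairs become twins, there are at least $(Nn^{-2\mu}/2)^k$ such tuples, because each chosen pair excludes at most $2n^{4\eta}$ others. By Markov's inequality, this has probability at most $n^{-10}$ per layer.

A pair that remains active twins through $k_*$ layers must have an accident. By Lemma A.4(b), this has probability at most $3k_*n^{-\mu}\le1/2$. So, except with probability $n^{-10}$, no pair remains active twins for $\log^3n$ layers up to $\sigma$. By (6), $N$ changes by at most a factor $2$ over such a period. Hence $O(Nn^{-2\mu}\log^3n)$ tokens have twins in layer $\sigma$, which is less than $Nn^{-\mu}$.

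**Condition (R2).** Put $m=\lceil9/\eta\rceil$ and $\beta=\mu/(40m)$, and define
$$Y_i=\sum_{j\text{ twin of }i}(n^{20}D_{ij})^\beta,\qquad V_1=\Big(\sum_{i\in R}\Delta_i^m\Big)^{1/m},\qquad V_2=\Big(\sum_{i\in R}Y_i^m\Big)^{1/m}.$$
Note that $Y_i$ is at least the number of twins of $i$. Deactivation only decreases these quantities, so we bound their next values with $R$ unchanged. Fix a good layer, and write $\|\cdot\|_m$ for the conditional $L^m$ norm.

For fixed $\alpha$, Lemma A.4(b) and (5) give
$$\|Y_i'\|_m\le(q+1/n)^\beta Y_i+n^{20\beta}(3n^{-\mu})^{1/m}d_i\le(1-c)Y_i+o(1)\Delta_i.\tag{13}$$

To bound $\Delta_i'$, write $u=u_{ij}$ and $v=u_{\hat J_i\hat J_j}$. Equation (2) and $4n^{-9}\le\kappa$ give $K'_{ij}-z'\le qu+p(v-\kappa)$. Since $(a+b)^s\le a^s+b^s+2a^{s-1}b$ for $a,b\ge0$,
$$(u'_{ij})^s\le qu^s+p^sv^s+2pu^\eta v\,\mathbf 1\{v>\kappa\}.\tag{14}$$
The last two terms sum to at most $3pv$. We bound their total over three classes of $j$.

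1. The token $i$ and its twins contribute at most $3p(1+Y_i)$.
2. Let $j$ be any other neighbor. At most $Nn^{\eta+2\mu}$ pairs have $u_{ab}>n^{-\mu}$, so (9) gives $\|v\|_m\le2n^{-\mu/m}$. By (5), this class contributes $o(p)\Delta_i$ in norm.
3. Let $j$ be a non-neighbor. Then (9) gives $\mathbb P(v>\kappa)\le3n^\eta/(N\kappa^s)\le3n^{-\eta}$. Comparing $u$ with $v/\log n$ shows that $u^\eta v\le v^s\log^{-\eta}n+u^s\log n$. The terms $2pu^s\log n\,\mathbf 1\{v>\kappa\}$ contribute $o(p)\Delta_i$ in norm.

Writing $S_i$ for the sum of $u^s_{\hat J_i\hat J_j}$ over the non-neighbors $j$ of $i$, we obtain
$$\|\Delta_i'\|_m\le(q+o(p))\Delta_i+3p(1+Y_i)+p\big(p^\eta+o(1)\big)\|S_i\|_m.\tag{15}$$

Let $x=N^{-1/m}V_1$ and $y=N^{-1/m}V_2$. We claim that
$$\|S_i\|_m\le(1+o(1))x+2m(1+y).\tag{16}$$
Expand
$$\mathbb ES_i^m=\sum_{a\in R}\ \sum_{j_1,\dots,j_m}\mathbb E\Big[\mathbf 1\{\hat J_i=a\}\prod_{r=1}^mu^s_{a\hat J_{j_r}}\Big].$$
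Partition the positions $1,\dots,m$ into blocks, namely the connected components of the neighbor relation among $j_1,\dots,j_m$. Call a block *tight* if every member equals its first member or is a twin of it. Call it *loose* otherwise.

Keep the first member of each block. In a loose block, also keep one member that is neither equal to the first nor its twin. Bound all other factors by $1$. Now apply (G1) to row $i$ and the kept rows, with prescribed keys. The exponent is $1+m\zeta$ for row $i$ and for tight blocks, and $2-\delta+m\zeta$ for loose blocks. After summing over the prescribed keys, the expectation is at most
$$\frac{1+o(1)}N\prod_{\text{tight}}\frac{\Delta_a}N\prod_{\text{loose}}\frac{\Delta_a^2}{N^{1+\delta/2}}.$$

A tight block of size $t$ can be filled in at most $\sum_j(1+Y_j)^{t-1}\le N(1+y)^{t-1}$ ways. Exploring a loose block from its member of largest degree shows that it can be filled in at most $C\sum_jd_j^{t-1}\le CN(4x\log^6n)^{t-1}$ ways.

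Loose blocks have $t\ge2$, and $\Delta_aN^{-\delta/2}\le n^{-19\mu}$. A block of size $t$ therefore contributes at most $\Delta_aw^{t-1}$ in total, where $w=1+y+o(1)x$. Inserting the positions one at a time bounds the sum over partitions by $(\Delta_a+mw)^m$. Averaging over $a$ and applying Minkowski's inequality proves (16).

Since $p^\eta$ is bounded away from $1$, (15) and (16) yield
$$\|V_1'\|_m\le(1-cp)V_1+Cp\,(n^{1/m}+V_2).$$
If $\alpha\to0$, then $V_2=0$ in good layers, and we put $V=V_1$. For fixed $\alpha$, put $V=V_1+\Lambda V_2$ with a large constant $\Lambda$, and use (13). In both cases, with new constants,
$$\|V'\|_m\le(1-cp)V+Cpn^{1/m}.$$
Convexity gives $\mathbb E(V')^m\le V^m+Cpn$. Initially $V^m=n$, and $p\sigma\le n$, so $\mathbb EV^m\le Cn^2$ at layer $\sigma$. Thus (R2) fails there with probability at most $Cn^{2-\eta m}\le Cn^{-7}$. ∎

### A.5 Proofs of Theorem 3.2(b) and Theorem 3.3(a)

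Take $\nu=1/2$.

**Small branches.** Let $\alpha\to0$ and choose $\eta\le\varepsilon/4$. Up to layer $\min(\sigma,L)$, we have $N=n$ and $z\le2pLn^{3\eta-1}=o(\zeta)$. By Proposition A.5, $\sigma>L$ with probability $1-o(1)$. Then (5) gives $\rho^L\le\zeta+n^{2\eta}/(n-1)\to0$. ∎

**Fixed branches.** Since $\sum_{t\ge0}\psi(q^t)=1+\gamma$, we can choose $k\ge1$ and $\xi\in(0,1)$ with
$$\sum_{t<k}\psi\big((1-\xi)q^t\big)\ge1+\gamma-\varepsilon/4.$$
Choose an integer $W$ with $q^W\le\xi/2$, and take $\eta\le\varepsilon/(8k)$. Stop at the earliest of $L$, $\sigma$, and the first layer with $N<n/2$.

Suppose that a pair $i,j$ causes a deactivation by then. Start from the last earlier layer with $K_{ij}\le\xi$. By (10), its first step is a hit, and it never again goes $W$ steps without one.

A step without a hit gives $D'\ge\min(D,1-2\zeta)$, and every step gives $D'\ge qD$. After $t$ hits, we therefore have $D\ge(1-\xi)q^t$. In particular, at least $k$ hits occur when $n$ is large.

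The times of the first $k$ hits can be chosen in at most $LW^k$ ways. By (10), the expected number of deactivations is at most
$$n^2LW^k\prod_{t<k}4n^{2\eta-\psi((1-\xi)q^t)}=O\big(n^{1-\varepsilon/2}\big).$$
Also, $z\le4Ln^{3\eta-1}=o(\zeta)$ up to the stopping time. By Markov's inequality and Proposition A.5, with probability $1-o(1)$, layer $L$ is good and $N_L=(1-o(1))n$. Then
$$\rho^L\le\zeta+\frac{n^{2\eta}+2(n-N_L)}{n-1}\to0.\qquad∎$$

### A.6 Proof of Theorem 3.3(b)

Choose $\nu$ so small that the bound of Proposition A.2, with $\varepsilon=1$ and $N\le2n^\nu$, is at most $n^\gamma$ for large $n$. Take
$$\eta\le\min\big\{\varepsilon/5,\ \nu(1-\gamma)/7,\ \mu/10\big\}.$$

Divide the layers into windows of length $k_*$. The window starting at $\ell$ is *open* if $\ell<\sigma$, $N_\ell\ge2n^\nu$, and $z_\ell\le\zeta/4$. The open windows form an initial segment.

Within an open window, and up to $\sigma$, (6) gives $N\ge N_\ell/2$, and $z$ increases by at most $4k_*n^{3\eta}/N_\ell=o(\zeta)$. So $\sigma\le\ell+k_*$ is possible only if layer $\sigma$ is irregular. Call this event *failure*. By Proposition A.5, its total probability over all windows is at most $n^{-5}$.

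**Many pairs fuse in each window.** Fix an open window, and two distinct tokens in $R_0$ at its start. Call the pair *successful* if it contracts in every layer until one of its members is deactivated or $\sigma$ is reached. This takes at most $k_*$ layers.

After $t$ contractions, $D\le(q+1/n)^t$. Use the first bound of Lemma A.4(a) for the first $O(\log\log n)$ layers, and the second bound afterwards. The pair is successful with probability at least
$$N_\ell^{-\sum_{t\ge0}\psi((q+1/n)^t)}\,(\log n)^{-O(\log\log n)}\,(1-o(1))^{k_*}=N_\ell^{-1-\gamma}\,n^{-o(1)}.$$

In the absence of failure, every successful pair loses a member during the window. This does not happen in the first step, since both members start without twins. The pair has thus contracted at least once, so its members are neighbors just before the deactivation. By (5), each deactivation accounts for at most $n^{2\eta}$ successful pairs. Conditionally on the start of the window,
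$$n^{2\eta}\,\mathbb E\big[(N_\ell-N_{\ell+k_*})\mathbf 1\{\text{no failure}\}\big]+n^2\,\mathbb P(\text{failure})\ge N_\ell^{1-\gamma}n^{-o(1)}.\tag{17}$$

**Summing over windows.** For $r\in\{0,1\}$, multiply (17) by $N_\ell^{\gamma-1-r}\le1$ and sum over the open windows. Since $j\mapsto j^{\gamma-1-r}$ is decreasing, the windows without failure satisfy
$$\sum(N_\ell-N_{\ell+k_*})N_\ell^{\gamma-1-r}\le\sum_{n^\nu\le j\le n}j^{\gamma-1-r}.$$
The cases $r=0$ and $r=1$ give
$$\mathbb E\,\#\{\text{open windows}\}\le n^{\gamma+2\eta+o(1)},\qquad\mathbb E\sum_{\text{open}}\frac1{N_\ell}\le n^{2\eta-\nu(1-\gamma)+o(1)}.$$

Let $\ell_1$ be the start of the first window that is not open. By Markov's inequality, with probability $1-o(1)$ there is no failure,
$$\ell_1\le n^{\gamma+3\eta},\qquad\text{and}\qquad z_{\ell_1}\le n^{6\eta-\nu(1-\gamma)}\le\zeta/4.$$
On this event, layer $\ell_1$ is good and $n^\nu\le N_{\ell_1}<2n^\nu$.

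**The remaining tokens collapse.** From layer $\ell_1$ on, deactivate no more tokens. For $i,j\in R$, put
$$B_{ij}=\min\{K_{ab}:\hat a=i,\ \hat b=j\}.$$
While (R1) holds, all tokens $a$ with $\hat a=i$ select the key $J_i$. Hence
$$B'_{ij}\ge qB_{ij}+pB_{\hat J_i\hat J_j},\qquad0\le B_{ij}\le K_{ij}\le B_{ij}+4n^{-9}.$$
If (R1) ever fails, replace both $B$ and $K|_{R\times R}$ by the all-ones matrix from then on. By (12), this happens with probability $O(n^{-7})$.

The resulting matrices satisfy the hypotheses of Proposition A.2, where $G_i$ is row $i$ of $M$ and $f(G_i)$ is the point mass at $\hat J_i$. By the choice of $\nu$ and Markov's inequality, $\min K\ge1-n^{-\nu}$ by layer $n^{\gamma+4\eta}$, with probability $1-o(1)$. The minimum is nondecreasing and $L\ge n^{\gamma+4\eta}$, so $\rho^L\to1$. ∎
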